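# The exact rate in the invariance principles for empirical processes under regular entropy bounds

Claude

*Autonomous unpublished manuscript*

SUMMARY. — Consider a countable class of functions with a square integrable envelope $F$, whose uniform entropy at scale $2^{-r}$ is at most $L_r$ bits, with $\sum 2^{-r}\sqrt{L_r}<\infty$. Suppose that the increments of $(L_r)$ are at least some $V>2$ and are nondecreasing up to a constant factor. Every class satisfying the Kolčinskii–Pollard condition has such a bound. For each such bound, each law of $F$ and each sample size, we determine up to constants the mean error of the best Gaussian coupling of the empirical process, for the worst class. The upper bound holds for all partial sums in a single construction. For countable classes this sharpens the invariance principles of Massart (1986), and it requires no moment beyond the second.

*Key words:* empirical processes, strong approximation, uniform entropy, optimal coupling.

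## 1. INTRODUCTION

1.1. THE PROBLEM. — Let $x_1,x_2,\dots$ be independent with law $P$. Let $\mathcal F$ be a countable class of measurable functions with $|f|\le F$ and $0<P(F^2)<\infty$. Put $S_n=\sum_{i\le n}(\delta_{x_i}-P)$ and $\nu_n=S_n/\sqrt n$. A *bridge* is a centered Gaussian process $G$ with the covariance of $\nu_n$.

Let $N(\varepsilon)$ be the largest size of a subset of $\mathcal F$ whose distinct members satisfy $Q((f-f')^2)>\varepsilon^2Q(F^2)$, maximized over finitely supported laws $Q$. The central limit theorem of Kolčinskii and Pollard [21] holds when $\int_0^1\sqrt{\log N}<\infty$. We ask how small one can make $\|\nu_n-G\|_{\mathcal F}$ and, with independent bridges $G_i$,
$$M_n=\max_{k\le n}\|S_k-(G_1+\dots+G_k)\|_{\mathcal F}.$$

1.2. KNOWN RATES. — Earlier work concentrates on two conditions:

a) $N(\varepsilon)\le C\varepsilon^{-V}$;  b) $\log N(\varepsilon)\le C\varepsilon^{-\zeta}$, with $0<\zeta<2$.

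1.2.1. Improving on Dudley and Philipp [9], Massart [16, Theorem 6.3] treats $F\in L^{2+\delta}$, $0<\delta\le1$. Under a) he obtains $M_n/\sqrt n=O(n^{-\tau})$ almost surely for $\tau<\delta/(16+2\delta+2V(4+\delta))$. Under b) he obtains $O((\log n)^{-\tau})$, with $\tau$ less than half of $1/\zeta-1/2$.

1.2.2. For bounded classes and fixed $n$, Berthet and Mason [4] get $n^{-1/(2+5V)}$ under a), up to logarithms. Under a bracketing form of b) they get $(\log n)^{1/2-1/\zeta}$. Their exponents for $M_n$ are smaller.

1.2.3. Cattaneo, Masini and Underwood [5] get $n^{-1/(6+2V)}$ under a), up to logarithms, for fixed $n$ and sub-Weibull envelopes.

1.2.4. Faster rates are known when $P$ and $\mathcal F$ have geometric or smoothness structure [6, 12, 17, 22]. Lower bounds for particular classes appear in [2, 11].

1.3. THE RESULT. — Suppose that $\log_2N(2^{-r})\le L_r$, where $(L_r)$ is regular in the sense of 2.1: its increments are at least $V>2$ and are comparable to a nondecreasing sequence $\lambda_r$ of powers of two. Put $F^*(s)=\inf\{t\ge0:P(F>t)\le s\}$ and $\Phi(s)^2=\int_0^sF^*(u)^2du$. Define
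$$\Delta_n=\sum_{i}\Big(\sum_{r:\ \lambda_r=2^i}4^{-r}\lambda_r\,\Phi(2^{L_r}/n)^2\Big)^{1/2}.\tag{1}$$

Theorem 5.1 gives one construction with $EM_n\le C\sqrt n\,\Delta_n$ for all $n$. Theorem 6.1 gives, for each $n$, a class with the same entropy bound and the same law of $F$ for which every coupling has $E\|\nu_n-G\|_{\mathcal F}\ge c\Delta_n$.

Thus scales at which the entropy grows at comparable speeds add in squares, and the others add linearly. Also, in the worst case nothing is lost in passing from the weak principle to the strong one.

We make no claim of optimality under a) with $V\le2$, where the upper bound applies with any exponent greater than 2. We assume countability in place of the Suslin condition of [16].

1.4. BORROWED IDEAS. — The weak type estimate A.1 uses the obstacle method of Ouyang, Spector and Stockdale [20], and is a variant of Theorem 3.3 of Chen, Chewi, Lu and Zhang [7]. Two devices come from discrepancy theory: recursion on a small set of leftover coordinates [18, 23], and slowing the constraints that approach a barrier [1, 15]. We also use Kuwada's duality [14], Le Cam's square root trick (see [10]), and the dyadic scheme of Komlós, Major and Tusnády [13].

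## 2. ENTROPY AND THE RATE

2.1. DEFINITIONS. — A sequence $0=L_0<L_1<\cdots$ is *regular* if there are $V>2$, an integer $K$ and a nondecreasing sequence $(\lambda_r)_{r\ge1}$ of powers of two such that
$$\max(V,\lambda_r/K)\le L_r-L_{r-1}\le\lambda_r,\qquad J:=\sum_r2^{-r}\sqrt{L_r}<\infty .$$
Our hypothesis on the class is
$$N(2^{-r})\le2^{L_r}\qquad(r\ge1).\tag{E}$$

A convex sequence with $L_1>2$ and $J<\infty$ is regular with $K=2$. If $\int_0^1\sqrt{\log N}<\infty$, the choice $L_r-L_{r-1}=3+\log_2N(2^{-r})$ is regular and satisfies (E). By dominated convergence, $\Delta_n\to0$.

By the law of large numbers, (E) extends to every finite measure $Q$ with $Q(F^2)<\infty$. So every subclass contains a *$2^{-r}$-net*: at most $2^{L_r}$ elements that approximate it within $2^{-r}\|F\|_{L^2(Q)}$. Condition (E) survives enlarging the envelope, and multiplying both class and envelope by an indicator.

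*Notation.* Set $r(x)=\max\{r:L_r\le x\}$ and $\Psi_n=\sqrt n\Delta_n$. Set $A(x)=\sqrt n\,\Phi(2^x/n)$ for $x\ge0$, and $A(x)=0$ for $x<0$. With $\|z\|_\lambda=\sum_i(\sum_{\lambda_r=2^i}z_r^2)^{1/2}$ we have
$$\Psi_n=\|z\|_\lambda,\qquad z_r=2^{-r}\sqrt{\lambda_r}\,A(L_r).$$
Fix $\theta\in(1/V,1/2)$ and $\beta\in(1,V/2)$, depending only on $V$, and put $\gamma=1/2-\theta$. Fix $p>1/\gamma$. Let $p'$ and $q$ be the conjugate exponents of $p$ and $2p$. In the proofs, constants $C,c$ depend only on $V,K,p$.

2.2. COMPUTING THE RATE.

*Bounded classes.* If $F=1$, then for every regular sequence
$$\Delta_n\asymp\sum_{r\ge1}2^{-r}\sqrt{\log(1+2^{L_r}/n)}.$$
Indeed, both sides are comparable to the sum of $2^{-r}\sqrt{\lambda_r}$ over the $r\geq1$ with $2^{L_r}\ge n$. The other terms form a geometric tail because $V>2$. So the rate is Dudley's integral with the entropy bound $N$ replaced by $1+N/n$.

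*Case a), $V>2$.* After multiplying $F$ by a constant we may take $L_r=Vr$. Fubini's theorem gives
$$\Delta_n^2\asymp\int_0^1F^*(s)^2(1+ns)^{-2/V}ds.\tag{2}$$
Hence $\Delta_n=O(n^{-1/V})$ if and only if $\int_0^1F^*(s)^2s^{-2/V}ds<\infty$.

*Case b).* Take $L_r=a(2^{\zeta r}-1)$ with $a$ large. Then $\Delta_n\asymp\sum_r2^{-r(1-\zeta/2)}\Phi(2^{L_r}/n)$. Up to constants independent of $n\ge2$, this lies between
$$(\log n)^{1/2-1/\zeta}+\Phi(1/n)\qquad\text{and}\qquad(\log n)^{1/2-1/\zeta}+\Phi(n^{-1/2}).\tag{3}$$

2.3. LEMMA. — *For $m\le n$, $x\ge0$ and integers $k\ge0$:*

1°) $\Psi_n\le\sqrt{n/m}\,\Psi_m$ *and* $\Psi_m\le C(m/n)^\gamma\Psi_n$;

2°) $JA(x)\le C2^{x/V}\Psi_n$;

3°) $\|(2^{-r}\sqrt{\lambda_r}A(L_r-k\lambda_r))_r\|_\lambda\le C2^{-k/4}\Psi_n$;

4°) $\sum_r2^{-r}\sqrt{L_r}A(L_r/\beta)\le C\Psi_n$.

*Proof.* The sets $\{r:\lambda_r=2^i\}$ are intervals. So shifting a sequence by $k$ places multiplies its norm by at most $k+1$.

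1°) The sequence $\Delta_n$ is nonincreasing. If $k=\lceil V^{-1}\log_2(n/m)\rceil$, then $2^{L_r}/m\le2^{L_{r+k}}/n$, whence $\Delta_m\le(k+1)2^k\Delta_n$.

2°) With $k=\lceil x/V\rceil$ we have $J\le2\sum_r2^{-r}\sqrt{\lambda_r}\le2^{k+1}\sum_{r>k}2^{-r}\sqrt{\lambda_r}$. For $r>k$, $A(L_r)\ge A(x)$. On each interval where $\lambda_r$ is constant, the last sum is at most twice its first term.

3°) Suppose $k\ge1$ and $L_r\ge k\lambda_r$. The $\lambda_s$ with $1\le s\le r$ and $L_s\ge L_r-k\lambda_r$ add up to at least $k\lambda_r$. The last $\lfloor k/2\rfloor$ of them contribute at most $k\lambda_r/2$. Therefore
$$2^{-r}\sqrt{\lambda_r}A(L_r-k\lambda_r)\le\sqrt2\sum_{\lfloor k/2\rfloor\le t<r}2^{-t}z_{r-t},$$
and we take norms.

4°) Let $k_r=\lfloor(1-1/\beta)L_r/\lambda_r\rfloor$. The $r$-th term is at most $C\sqrt{k_r+1}\,2^{-r}\sqrt{\lambda_r}A(L_r-k_r\lambda_r)$. While $\lambda_r$ is constant, $k_r$ takes each value at most $C$ times. Apply 3°). ∎

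## 3. A GAUSSIAN INEQUALITY FOR GRADIENTS

For a finite set $\mathcal G\subset\mathbb R^m$, let $\|\cdot\|_{\mathcal G}$ be the gauge of its absolutely convex hull. Let $\chi(\mathcal G)$ be the infimum of the numbers $a$ with the following property: for every nonempty $I\subset\{1,\dots,m\}$, the restriction $\mathcal G|_I$ lies in the absolutely convex hull of a finite sequence $(h_j)$ with Euclidean norms $|h_j|\le a\sqrt{|I|}\,j^{-\theta}$. Restriction does not increase $\chi$.

3.1. THEOREM. — *Let $\tau,g$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $\xi(\tau,g)$ be bounded and measurable, with values in the span of $\mathcal G$. Suppose that for each $\tau$ it is the gradient of a $C^1$ function of $g$. Then*
$$\sum_{i\le m}|E\,\tau_ig_i\xi_i|\le Cm^\gamma\chi(\mathcal G)\,\big\|\,\|\xi\|_{\mathcal G}\big\|_q .$$

*Proof.* Let $\Lambda$ be the best constant in all dimensions up to a fixed one. It is finite because $|\xi_i|\le\chi(\mathcal G)\|\xi\|_{\mathcal G}$. Normalize $\chi(\mathcal G)$ and the $L^q$ norm to be 1.

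Let $O_t$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^{2m}$, and let $\mathcal R=\int_0^\infty e^{-t}O_t\,dt$. Define matrix-valued functions
$$H_i=\partial_{\tau_i}\nabla_g\,\mathcal RO_1\xi .$$
They are symmetric because $\xi$ is a gradient. Integration by parts gives $E(H_i)_{ii}=(3e^2)^{-1}E\tau_ig_i\xi_i$.

*Control of an arbitrary set of coordinates.* With $x'=(\tau',g')$ standard Gaussian,
$$\partial_{\tau_i}\partial_{g_i}O_t\xi_i(x)=(e^{2t}-1)^{-1}E\big[\tau_i'g_i'\,\xi_i(e^{-t}x+\sqrt{1-e^{-2t}}\,x')\big].$$
Freeze the coordinates of $x'$ with index outside $I$, apply the definition of $\Lambda$, and integrate over $t\ge1$. For every $x$ and every $I$ we obtain
$$\sum_{i\in I}|(H_i)_{ii}(x)|\le\Lambda|I|^\gamma W(x),\qquad W=(\mathcal RO_1\|\xi\|_{\mathcal G}^q)^{1/q},\quad\|W\|_q=1.\tag{4}$$

*Control of most coordinates.* Fix $x$, and fix $b\in(\theta,1/2)$. Let $T=[H_1\cdots H_m]$, an $m\times m^2$ matrix. Let $s_1\ge\dots\ge s_m$ be its singular values and $u_k$ its left singular vectors, so that $\sum_i|H_iu_k|^2=s_k^2$. Let $\Pi_k$ project on the span of $u_1,\dots,u_k$. By symmetry,
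$$(H_i)_{ii}=\sum_ku_k(i)\,\langle H_iu_k,(\Pi_k+\Pi_{k-1})e_i\rangle .$$
The numbers $\sum_k(m/k)^{2b}u_k(i)^2$ have average at most $C$ over $i$. Let $\rho\in(0,1)$. Outside a set $I(x)$ of at most $\rho m$ indices we thus have $|\Pi_ke_i|\le C_\rho(k/m)^b$ for all $k$. The Cauchy–Schwarz inequality in $i$ yields
$$\sum_{i\notin I(x)}|(H_i)_{ii}|\le C_\rho m^{-b}\sum_kk^bs_k\le C_\rho m^{-b}\|T\|_\alpha .\tag{5}$$
Here $\alpha=1/(1+b)$ and $\|T\|_\alpha^\alpha=\sum s_k^\alpha$. The last step uses $s_k\le k^{-1/\alpha}\|T\|_\alpha$.

*Control of $T$.* Write, measurably, $\xi=\sum_j\mu_jh_j$ with $\sum|\mu_j|\le\|\xi\|_{\mathcal G}$ and $|h_j|\le2\sqrt m\,j^{-\theta}$. Then $T=\sum_jh_j\otimes A_j$, where $|A_j|\le\|\nabla^2\mathcal RO_1\mu_j\|_{HS}$. Lemma A.1 gives $E|A_j|^a\le C_a(E|\mu_j|)^a$ for $0<a<1$.

The quantity $\|\cdot\|_a^a$ is subadditive [19], and $\sum E|\mu_j|\le1$. So Hölder's inequality bounds the part $T'$ with $j\le m$ by
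$$E\|T'\|_\alpha^\alpha\le C\Big(\sum_{j\le m}|h_j|^{1/b}\Big)^{b\alpha}\le Cm^{(\gamma+b)\alpha}.$$
For the part $T''$ with $j>m$, use $b'=\theta/2$ and $\alpha'=1/(1+b')$ instead. This gives $E\|T''\|_{\alpha'}^{\alpha'}\le Cm^{(\gamma+b')\alpha'}$. Since $T''$ has rank at most $m$, $\|T''\|_\alpha\le m^{b-b'}\|T''\|_{\alpha'}$. Hence $E\|T\|_\alpha^\alpha\le Cm^{(\gamma+b)\alpha}$.

It follows that (5) is at most $C_\rho m^\gamma$ outside an event of probability $\rho$. On that event use (4) for all coordinates, and elsewhere use (4) for $I(x)$. Taking expectations, and then the supremum over $\xi$, $\mathcal G$ and $m$, gives
$$(3e^2)^{-1}\Lambda\le C_\rho+\Lambda(\rho^\gamma+\rho^{1/(2p)}).$$
A small fixed $\rho$ finishes the proof. ∎

3.2. COROLLARY. — *Let $\sigma_i$ be independent and centered, with $|\sigma_i|\le6$. Let $\eta$ be a random element such that $(\sigma,\eta)$ is independent of $g$. Let $\xi(\sigma,\eta,g)$ be a bounded gradient in $g$. Suppose it is a finite sum $\sum_{a\ge1}\xi^a$ with $\|\xi^a\|_{\mathcal G_a}\le w_a$. Then*
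$$\sum_i|E\sigma_ig_i\xi_i|\le Cm^\gamma\sum_aa\,\chi(\mathcal G_a)\|w_a\|_q .$$

*Proof.* Put $\mathcal G=\bigcup_a\mathcal G_a/(a\chi(\mathcal G_a))$. Merging the defining sequences in increasing order of $ja^2$ shows that $\chi(\mathcal G)\le2$. Also $\|\xi\|_{\mathcal G}\le\sum a\chi(\mathcal G_a)w_a$.

Given $(\sigma,\eta)$, draw independent signs with means $\sigma_i/6$, and multiply them by the moduli of fresh normal variables. The resulting $\tau$ is standard Gaussian, and $E(\tau_i\mid\sigma,\eta)=c\sigma_i$. Apply 3.1 to $E(\xi\mid\tau,g)$. ∎

3.3. LEMMA. — *Let $\mathcal G\subset[-1,1]^m$ satisfy (E) with envelope 1. If $l\ge0$ and $|\mathcal G|\le y2^l$, then*
$$\chi(\mathcal G)\le C2^{\theta l-r(l)}\max(y^\theta,y^{\theta-1/V}).$$

*Proof.* Write $y2^l=2^x$, with $x\ge0$, and put $\bar r=r(x)$. For the uniform law on $I$, project successively on $2^{-r}$-nets, $r=\bar r,\dots,1$, and then on 0. The differences of level $r\le\bar r+1$ number at most $2^{x-V(\bar r-r)}$ and have norm at most $2^{1-r}\sqrt{|I|}$.

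Multiply them by the weights $C2^{(V\theta-1)(\bar r-r)}$, whose reciprocals sum to at most 1, and list them by increasing level. This shows that $\chi(\mathcal G)\le C2^{\theta x-r(x)}$. Finally, $r(x)\ge r(l)-1-(l-x)_+/V$. ∎

## 4. A CONDITIONAL WEAK INVARIANCE PRINCIPLE

In this section $\mathcal F$ is finite. Attach to each observation a uniform variable $U$ such that $F(x)=F^*(U)$, and put $f^{(n)}=f1_{U\ge1/n}$. Processes are indexed by the products of members of $\mathcal F$ with indicators $1_{a\le U<b}$, $a,b$ dyadic. Write $\|y\|_{(n)}=\max_f|y(f^{(n)})|$.

Given a seminorm, let $\mathcal W(Y,Y'\mid\omega)$ be the least $L^p$ distance between $Y$ and $Y'$ over constructions that preserve the laws of $(\omega,Y)$ and $(\omega,Y')$. By the gluing lemma [3], $\mathcal W$ satisfies the triangle inequality, and a coupling of functions of $Y,Y'$ lifts to a coupling of $Y,Y'$.

Let $(x_i')$ be a second sample and put $v_i=\delta_{x_i}-\delta_{x_i'}$. The signs $\epsilon_i$, the standard normal variables $g_i$ and the bridge $G$ are independent of each other and of the samples.

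4.1. THEOREM. — *If $n$ is a power of two, then for the seminorm $\|\cdot\|_{(n)}$,*
$$\mathcal D_n:=\mathcal W\Big(\sum_{i\le n}\epsilon_iv_i,\ \sqrt{2n}\,G\ \Big|\ (x_i,x_i')_i\Big)\le C\Psi_n .$$

We cut the sample into layers according to the size of the envelope, and couple the layers one after another. Section 3 lets each layer treat a small set of functions with extra accuracy. We spend this accuracy on the functions whose accumulated error has become large.

4.2. REDUCTION TO LAYERS. — It suffices to bound by $C\Psi_n$, given the samples, the distance between

(i) $\sum_{i\le n}g_iv_i$ and $\sqrt{2n}\,G$;  (ii) $\sum_{i\le n}(\epsilon_i+g_i)v_i$ and $\sqrt2\sum_{i\le n}g_iv_i$.

To see this, start from $\sum_{i\le2n}\epsilon_iv_i$. Replace its first half by $\sqrt{2n}\,G$, at cost $\mathcal D_n$, and then by $\sum_{n<i\le2n}g_iv_i$, using (i). Apply (ii) and then (i) to reach $\sqrt{4n}\,G$.

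Passing from $\|\cdot\|_{(n)}$ to $\|\cdot\|_{(2n)}$ adds the functions $f1_{\Gamma_n}$, where $\Gamma_n=\{1/(2n)\le U<1/n\}$. The number of observations in $\Gamma_n$ has bounded moments. By Dudley's entropy bound and 2.3.2°), the empirical and Gaussian contributions of these functions are at most
$$CF^*(1/(2n))+CJA(0)\le C\Psi_n\tag{6}$$
in $L^p$. Thus $\mathcal D_{2n}\le\mathcal D_n+C\Psi_n$. Since $\mathcal D_1=0$, the theorem follows from 2.3.1°).

Now fix $n$ and write $f$ for $f^{(n)}$. Put $v_i$ in *layer* $l=\max(0,\lfloor\log_2(n\min(U_i,U_i'))\rfloor)$. Let $P_l$ be the law of $v_i$ given this layer. In layer $l$ we have $|v(f)|\le a_l:=2F^*(2^l/n)$. The functions $v\mapsto v(f)$ satisfy (E) with this envelope, as one sees by averaging the two marginals of a measure on pairs. Put
$$b_l=2^{l/2}a_l,\qquad\psi_l=2^{-r(l)}b_l .$$
Then
$$\sum_{l\le x}b_l^2\le8A(x)^2,\qquad\sum_l\psi_l^2\le C\sum_{r\geq1}4^{-r}A(L_r)^2\le C\Psi_n^2.\tag{7}$$

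The size $m_l$ of layer $l$ is binomial with mean at most $4\cdot2^l$. Let $\bar G_l$ be independent centered Gaussian vectors with the covariances of the $P_l$. The process $\sqrt{2n}\,G$ has the law of $\sum\sqrt{Em_l}\,\bar G_l$. Since $\|\sqrt{m_l}-\sqrt{Em_l}\|_p\le C$, replacing it by $\sum\sqrt{m_l}\,\bar G_l$ costs at most $CJ\sum a_l\le C\Psi_n$, by 2.3.2°).

Condition on the layer of each $v_i$. Split the sample into $\max_l\lceil2^{-l}m_l\rceil$ parts, each with at most $2^l$ points in layer $l$. By Chernoff's bound, the number of parts has $L^p$ norm at most $C$.

We may therefore assume that the $m_l\le2^l$ are deterministic. We must couple $\sum Y_l$ with $\sum Y_l'$, given the $v_i$, where, with sums over layer $l$,
$$(Y_l,Y_l')=\Big(\sum g_iv_i,\ \sqrt{m_l}\,\bar G_l\Big)\quad\text{or}\quad\Big(\sum(\epsilon_i+g_i)v_i,\ \sqrt2\sum g_iv_i\Big).$$

4.3. THE TREE. — Put $|h|_l^2=2^lP_l(v(h)^2)$. Define sets of layers
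$$E_r=\{l:r(\beta l)=r\},\qquad D(r,k)=\{l:k\lambda_r<L_r-l\le(k+1)\lambda_r\}\quad(k\ge0).$$
For a set $D$ of layers let $Q_D=\sum_D2^lP_l/\sum_Db_l^2$, or 0 if the denominator vanishes. For $r\geq1$ let
$$Q_r=Q_{E_r}+\sum_k(k+1)^{-2}(Q_{D(r,k)}+Q_{D(r+1,k)}).$$

Take $\pi_r$ to be the identity for large $r$, and $\pi_0=0$. In between, obtain $\pi_rf$ by projecting $\pi_{r+1}f$ on a $2^{-r}$-net for $\sum_{s\le r}2^{s-r}Q_s$. Summing the displacements gives $\|f-\pi_rf\|_{L^2(Q_r)}\le C2^{-r}$.

The elements $u=\pi_rf$ are the *nodes of level $r$*. There are at most $2^{L_r}$ of them. Each determines its ancestors and its *link* $h_u=\pi_rf-\pi_{r-1}f$. We have
$$\sum_{l\in E_r}|f-\pi_rf|_l^2\le C4^{-r}\sum_{l\in E_r}b_l^2,\qquad\sum_{l\in D(r,k)}|h_u|_l^2\le C(k+1)^24^{-r}A(L_r-k\lambda_r)^2.\tag{8}$$

The finest scales need no coupling.

4.4. LEMMA. — *We have $\|\max_f|\sum_lY_l(f-\pi_{r(\beta l)}f)|\|_p\le C\Psi_n$, and likewise for $Y'$.*

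*Proof.* Let $B_t^2=\sum_{r(\beta l)\le t}b_l^2\le8A(L_{t+1}/\beta)^2$. Let $|h|$ be the Euclidean norm of $(v_i(h))$ over the layers in $E_t$, and put $e_t=\max_f|f-\pi_tf|$. We claim that $\|e_t\|_p\le C2^{-t}B_t$. This is clear for $t=0$.

For $t\ge1$, let $|h|'$ be the same norm for an independent copy $(v_i')$. By (8) and Jensen's inequality, it is enough to bound $\max_h(|h|-|h|')_+$ over $h=f-\pi_tf$. Condition on the unordered pairs $\{v_i,v_i'\}$. A net for the pooled sample reduces the maximum to $4^{L_t}$ functions, at cost $C2^{-t}B_t$. For each of them,
$$\big||h|-|h|'\big|\le\Big|\sum_i\pm(v_i(h)^2-v_i'(h)^2)\Big|\Big/\sqrt{|h|^2+|h|'^2},$$
with independent signs. The right side is subgaussian with parameter $C\max_{E_t}a_l\le C2^{-L_t/(2\beta)}B_t$. Since $2\beta<V$ and $L_t\ge Vt$, we have $\sqrt{L_t}\,2^{-L_t/(2\beta)}\le C2^{-t}$. The claim follows.

Let $\hat\pi_t$ project on a $2^{-t}$-net for the sample points in $E_0\cup\dots\cup E_{t-1}$. Put
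$$X_t(f)=\sum_{s<t}\sum_{l\in E_s}Y_l(\hat\pi_tf-\pi_sf).$$
Then $X_0=0$, and $X_t$ tends to the sum under study. Given the sample, $X_{t+1}(f)-X_t(f)$ runs through at most $8^{L_{t+1}}$ subgaussian variables with parameter $C(2^{-t}B_t+e_t)$. Sum the maxima over $t$ and use 2.3.4°). For $\sqrt{m_l}\,\bar G_l$, the same chain works with the norms $|\cdot|_l$, using (8) in place of the claim. ∎

4.5. COUPLING ONE LAYER. — Fix $l$ and consider the nodes with level $r(l)\le r\le r(\beta l)$. At level $r(l)$, put $d=0$ and redefine $h_u=u$. At higher levels put
$$d=\lceil L_r-l\rceil,\qquad s_u=|h_u|_l+2^{-r}b_l .$$
Distinct levels have distinct $d$, we have $d\ge r-r(l)$, and a level has at most $2^{l+d}$ nodes.

Suppose that each node has an integer *priority* $j\ge0$, and that each node with $d\ge1$ is either *open* or *closed*. Let $Z\ge1$ be such that, at each level and for each $j$,
$$\#\{\text{closed nodes}\}\le Z2^{l-d},\qquad\#\{\text{nodes of priority }j\}\le Z2^{l+2d-j}.\tag{9}$$

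Fix a smooth odd function $\vartheta$ with $0\le\vartheta'\le1$, $\vartheta'=0$ on $[-1,1]$ and $\vartheta'=1$ outside $[-2,2]$. For an open node put
$$t_u=Ms_u\sqrt d,\qquad\Theta_uY=t_u\vartheta(Y(h_u)/t_u).$$
For every other node put $\Theta_uY=Y(h_u)$. Layers with $a_l=0$ are ignored. Let $\kappa=(\theta-1/V)/8$.

4.6. LEMMA. — *For a suitable constant $M$:*

1°) *$Y_l$ and $Y_l'$ can be coupled, given the $v_i$, so that*
$$\big\|\max_u2^{\kappa(d+j)}|\Theta_uY_l-\Theta_uY_l'|\big\|_p\le C\sqrt Z\,\psi_l ;$$

2°) *for open $u$, the variable $Y_l(h_u)-\Theta_uY_l$ is symmetric, bounded by $2t_u$, and subgaussian with parameter $Cs_u$. The same holds for $Y_l'$.*

*Proof.* Both interpolations below involve vectors of the form
$$Y=2^{-k/2}\sum_{i\le2^km_l}y_i,\qquad y_i=(ag_i+\eta_i)v_i+\eta_i'v_i',\qquad0<a\le1 .$$
Here the $v_i,v_i'$ are independent with law $P_l$. The triples $(\sigma_i,\eta_i,\eta_i')$ are i.i.d. and independent of $g,v,v'$. The variable $\sigma_i$ is centered with $|\sigma_i|\le6$. The pair $(\eta_i,\eta_i')$ is symmetric and subgaussian with an absolute constant.

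Let $\phi$ be a smooth function of $\Theta Y=(\Theta_uY)_u$ with bounded derivatives, which may also depend on $(v,v',\sigma)$. Put $w=\sum_u2^{-\kappa(d+j)}|\partial_u\phi(\Theta Y)|$. This is the norm of $\nabla\phi$ dual to the norm in 1°). We shall prove
$$\Big|2^{-k}\sum_iE\,\sigma_i\,\partial^2_{v_i}(\phi\circ\Theta)(Y)\Big|\le Ca^{-1}2^{-k\theta}\sqrt Z\,\psi_l\|w\|_{p'}.\tag{10}$$

*Control of the variances.* For $d\ge1$ let $V_u=2^{-k}\sum_iy_i(h_u)^2$. Bernstein's inequality and $Vr\le L_r\le\beta l$ give
$$\Pr(V_u>Cs_u^2)\le\exp(-s_u^2/a_l^2)\le\exp(-2^{(1-2\beta/V)l}).\tag{11}$$
The $y_i$ are symmetric, so $\Pr(|Y(h_u)|>x)$ is at most $2e^{-cx^2/s_u^2}$ plus the bound (11). For $x\le2t_u$ the second term is at most a constant times the first, because $d\le\beta l$. This proves 2°) for any fixed $M$; the case of $\sqrt{m_l}\,\bar G_l$ is immediate.

*Predicting the large links.* Let $I$ contain each index independently with probability $1/2$, and put $\hat Y=2^{1-k/2}\sum_{i\notin I}y_i$. At each level, *mark* the open nodes with $|\hat Y(h_u)|>t_u/2$, unless there are more than $2^{l-d}$ of them, in which case mark none.

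Put $\mu_u=\partial_u\phi(\Theta Y)$, multiplied by $\vartheta'(Y(h_u)/t_u)$ when $u$ is open. For a given level let
$$\varpi=w^{-1}\sum_{u\text{ open, unmarked}}2^{-\kappa(d+j)}|\mu_u|\in[0,1],$$
with $\varpi=0$ if $w=0$. If $M$ is large, each of the following is at most $C2^{-6pd}$:

- the probability that some node of the level has $V_u>Cs_u^2$, by (11);
- the probability that too many nodes qualify for marking, by symmetry, (11) and Markov's inequality;
- when $V_u\le Cs_u^2$, the probability over $I$ alone that $|(Y-\hat Y)(h_u)|>t_u/2$, by Hoeffding's inequality.

For an open node, $\mu_u\ne0$ forces $|Y(h_u)|>t_u$. Moreover $\mu_u$ and $w$ do not depend on $I$. Hence $E\varpi\le C2^{-6pd}$, and Hölder's inequality gives
$$\|\varpi w\|_q\le C2^{-3d}\|w\|_{p'}.\tag{12}$$

*Proof of (10).* Integrating by parts in $g_i$, the left side equals
$$2a^{-1}\Big|E\sum_{i\in I}\sigma_ig_i\xi_i\Big|,\qquad\xi_i=2^{-k/2}\sum_u\mu_uv_i(h_u).$$
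Condition on $I$, on $v,v'$, and on all variables with index outside $I$. The marks are then fixed, and $(\xi_i)_{i\in I}$ is a gradient in $(g_i)_{i\in I}$.

Each $h_u$ is a difference of two elements of $\mathcal F\cup\{0\}$. By 3.3, a group of at most $y2^l$ nodes therefore gives a set $\mathcal G=\{2^{-k/2}(v_i(h_u))_{i\in I}\}$ with
$$|I|^\gamma\chi(\mathcal G)\le C2^{-k\theta}\psi_l\max(y^\theta,y^{8\kappa}).$$
Group the nodes by $(d,j)$ and by the following three types.

- If $j\ge3d$, we may take $y=Z2^{-(d+j)/4}$, and $\sum|\mu_u|\le2^{\kappa(d+j)}w$.
- If $j<3d$ and the nodes are closed or marked, the same holds with $2Z$ in place of $Z$.
- If $j<3d$ and the nodes are open and unmarked, we may take $y=2^d$, and $\sum|\mu_u|\le2^{\kappa(d+j)}\varpi w$.

List the groups so that each has rank at most $C(1+d+j)^2$. Apply 3.2, remove the conditioning, and use (12). Each group contributes at most
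$$C2^{-k\theta}\sqrt Z\,\psi_l\,(1+d+j)^22^{-\kappa(d+j)}\|w\|_{p'}.$$
Summation proves (10).

*Comparison (i).* Extend the layer to an infinite sample and put $Y^{k}=2^{-k/2}\sum_{i\le2^km_l}g_iv_i$. Take the $\sigma_i$ to be fair signs. Given $(v,v',\sigma)$, consider the centered Gaussian laws with covariance
$$2^{-k-1}\sum_{i\le2^km_l}\big[(1+t\sigma_i)v_i\otimes v_i+(1-t\sigma_i)v_i'\otimes v_i'\big],\qquad0\le t\le1.$$
After relabelling each pair according to $\sigma_i$, the endpoints are the conditional laws of $Y^{k+1}$ and $Y^k$.

These laws have the above form with $a^2=(1-t)/2$. Up to a factor $1/4$, the derivative in $t$ of the mean of $\phi\circ\Theta$ is the difference of two expressions of type (10), the second with $v,v'$ exchanged. Lemma A.2 bounds the conditional distance between $\Theta Y^k$ and $\Theta Y^{k+1}$ by $C2^{-k\theta}\sqrt Z\psi_l$.

Sum over $k\ge0$. By the law of large numbers in finite dimension, the conditional distance between $Y^k$ and $\sqrt{m_l}\,\bar G_l$ tends to zero. This proves 1°) in case (i).

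*Comparison (ii).* Take $k=0$, $a^2=1/2$, $\eta_i'=0$ and $\eta_i=\sqrt t\,\epsilon_i+\sqrt{3/2-t}\,g_i'$, with fresh normal variables $g_i'$. Replacing $\epsilon_i$ by a uniform variable on $[-1,1]$ multiplies the density of $\eta_i$ by a function $1+\sigma(\cdot)$. Comparison of the Gaussian densities shows that $0\le1+\sigma\le2e$. For smooth $h$,
$$\frac d{dt}Eh(\eta_i)=\frac{E\epsilon_ih'(\eta_i)}{2\sqrt t}-\frac12Eh''(\eta_i)=\frac12E\,\sigma(\eta_i)h''(\eta_i).$$
So (10) applies with $\sigma_i=\sigma(\eta_i)$, and A.2 concludes. ∎

4.7. END OF THE PROOF OF 4.1. — Couple the layers in increasing order by 4.6, choosing closed nodes and priorities from the past. Each layer has the correct marginals given the past, so the two sums have the correct laws given the sample. For each node considered at layer $l$, write
$$(Y_l-Y_l')(h_u)=e_l'(u)+e_l''(u),\qquad e_l''(u)=\Theta_uY_l-\Theta_uY_l'.$$
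Both terms are conditionally centered, because the marginals are symmetric and $\vartheta$ is odd. The term $e'_l(u)$ vanishes unless $u$ is open. By 4.4, it remains to bound the sums of the $e'$ and of the $e''$ over all layers and along the nodes $\pi_rf$, uniformly in $f$.

*Control of $e'$.* Sort the pairs $(r,l)$ with $r(l)<r\le r(\beta l)$ into *channels*. A channel prescribes $\lambda_r=2^i$, the residue of $r$ modulo $K$, and the integer $k$ for which $l\in D(r,k)$.

Two distinct levels in a channel have values of $L_r$ differing by at least $2^i$. So each layer occurs at most once in a channel, and the level is nondecreasing in $l$. Also $d\le(k+1)2^i$. By (7) and (8), the sum of the $s_u^2$ along any $f$ in a channel is at most $CS_{i,k}^2$, where
$$S_{i,k}=(k+1)\Big(\sum_{\lambda_r=2^i}4^{-r}A(L_r-k\lambda_r)^2\Big)^{1/2}.$$

Follow the running sum of the $e'$ in a channel along $f$. Once its modulus has exceeded $M_1\sqrt{(k+1)2^i}\,S_{i,k}$, close the nodes of $f$ at all later layers of that channel. The decision for a node depends only on that node and on earlier layers.

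By 4.6.2°) and the exponential maximal inequality for martingales, a large constant $M_1$ ensures that
$$\Pr(u\text{ is closed at layer }l)\le2^{-4pd}.\tag{13}$$
The overshoot is at most $4t_u$. So, surely and for all $f$, the total of the $e'$ has modulus at most
$$C\sum_{i,k}\sqrt{(k+1)2^i}\,S_{i,k}\le C\Psi_n,$$
by 2.3.3°).

*Control of $e''$.* Let $Z_l$ be the least $Z\geq1$ satisfying (9) at layer $l$, and put $W_l=\sum_{l'\le l}Z_{l'}\psi_{l'}^2$. For each integer $o\ge0$, follow the nodes $\pi_{r(l)+o}f$ through the layers at which they are considered. Start with priority 0. Raise the priority from $j$ to $j+1$ as soon as the sum of the $e''$ incurred at priority $j$ exceeds, in modulus,
$$M_22^{-\kappa(o+j)}(\Psi_n+W_l/\Psi_n).$$
Again the rule depends only on the node and the past.

Since $d\ge o$, each increment has conditional variance at most $C4^{-\kappa(o+j)}Z_l\psi_l^2$. The Dubins–Savage inequality [8] states that a square integrable martingale started at 0 satisfies $\Pr(\exists l:X_l\ge a+b\langle X\rangle_l)\le(1+ab)^{-1}$ for $a,b>0$. So, for large $M_2$, each priority once reached is left with conditional probability at most $4^{-p}$. A given node thus has priority $j$ with probability at most $4^{-pj}$. Together with (13) and Minkowski's inequality, this yields
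$$\|Z_l\|_p\le1+\sum_d2^{-2d}+\sum_{d,j}2^{-d-j}\le C .$$

Let $K_l$ be the maximum in 4.6.1°), so that $\|K_l\|_p\le C\psi_l$. Add the barriers and overshoots over $o$ and $j$. For all $f$, the total of the $e''$ has modulus at most
$$C(\Psi_n+W_\infty/\Psi_n+\max_lK_l).$$
By (7), and since $p\ge2$, this has $L^p$ norm at most $C\Psi_n$. ∎

## 5. THE STRONG INVARIANCE PRINCIPLE

5.1. THEOREM. — *Let $\mathcal F$ be countable, with $P(F^2)<\infty$, and suppose (E) holds for a regular sequence. Let $p\ge2$. On the probability space enlarged by an independent uniform variable, there are independent bridges $G_1,G_2,\dots$ such that, for all $n\ge1$ and $t>0$,*
$$EM_n\le C\sqrt n\,\Delta_n,\qquad\Pr(M_n>t)\le C\Big(\frac{\sqrt n\,\Delta_n}t\Big)^p+nP(F>t/C).$$
*The constant $C$ depends only on $V,K,p$.*

5.2. COROLLARY. — *Let $\mathcal F$ be countable and $F\in L^{2+\delta}(P)$, with $\delta>0$.*

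*Under* a), *if $V>2$ and $\delta/(4+2\delta)<1/V$, there is a construction with $M_n=o(n^{1/(2+\delta)})$ almost surely.*

*Under* b), *for each $\tau<1/\zeta-1/2$ there is a construction with $M_n=o(\sqrt n(\log n)^{-\tau})$ almost surely.*

*Comment.* Under a), lowering $\delta$ if necessary gives every exponent $\tau<\min(1/V,\delta/(4+2\delta))$ for $M_n/\sqrt n$. For $\delta=1$ the limit is $\min(1/V,1/6)$, against $1/(18+10V)$ in 1.2.1. Under b) the exponent of 1.2.1 is more than doubled.

*Proof of 5.1.* We may increase $p$ so that $p>1/\gamma$. Suppose first that $\mathcal F$ is finite.

*The construction.* Let $B$ be a dyadic block of positive integers of length $2m$. Let $S_B$ be the centered sum over $B$, and $D_B$ the sum over its first half minus the sum over its second half. Pair the two halves and exchange the members of each pair at random. This fixes $S_B$ and represents $D_B$ as $\sum_{i\le m}\epsilon_iv_i$.

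By 4.1 we can thus construct $Z_B$, from the two half sums and a fresh uniform variable, so that $Z_B$ has the law of $\sqrt{2m}\,G$, is independent of $S_B$, and satisfies
$$\big\|\,\|D_B-Z_B\|_{(m)}\big\|_p\le C\Psi_m .\tag{14}$$

By induction on the length of $B$, the variables $Z_{B'}$, $B'\subseteq B$, together with $S_B$, are mutually independent. Indeed, the families attached to the two halves are independent of the half sums and of the fresh variable, and these determine $(Z_B,S_B)$.

The normalized Haar functions form an orthonormal basis of $\ell^2(\mathbb N)$. So the processes $G_i=\sum_{B\ni i}\pm Z_B/|B|$, with the plus sign on first halves, are independent bridges whose Haar differences are the $Z_B$.

*Control of the error.* Put $R_k=S_k-\sum_{i\le k}G_i$. Let $R_k^{[m]}$ be its linear interpolation between multiples of $m$. We have $f^{(1)}=0$, $f^{(2m)}-f^{(m)}=f1_{\Gamma_m}$, and $R_k^{[m]}(f^{(m)})\to0$ in $L^2$. Telescoping over $m=1,2,4,\dots$ gives
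$$R_k(f)=\sum_m(R_k^{[m]}-R_k^{[2m]})(f^{(m)})+\sum_m(R_k-R_k^{[2m]})(f1_{\Gamma_m}).$$
If $B$ is the block of length $2m$ containing $k$, then $R_k^{[m]}-R_k^{[2m]}$ equals $D_B-Z_B$ times a number in $[0,\min(1,k/2m)]$. As in (6), and using Lévy's maximal inequality, the oscillation of $R$ within such a block, on the functions $f1_{\Gamma_m}$, has $L^p$ norm at most $C\Psi_m$.

Let $n$ be a power of two, and take maxima over $k\le n$ and $f$. By (14) and 2.3.1°), the terms with $m<n$ contribute in $L^p$ at most
$$C\sum_{m<n}(n/m)^{1/p}\Psi_m\le C\Psi_n .$$
For $m\ge n$, the first series and the terms $R_k^{[2m]}(f1_{\Gamma_m})$ contribute at most $C\sum_{m\ge n}(n/m)\Psi_m\le C\Psi_n$.

What remains is $R_k(f1_{U<1/n})$. Its Gaussian part contributes at most $CJA(0)\le C\Psi_n$, and its centering at most $nP(F1_{U<1/n})\le A(0)$. Hence
$$M_n\le M_n'+\sum_{i\le n}F(x_i)1_{U_i<1/n},\qquad\|M_n'\|_p\le C\Psi_n .$$
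For general $n$ the same follows by using the next power of two, still with $k\le n$.

The last sum has mean at most $A(0)\le C\Psi_n$, which gives the bound on $EM_n$. With probability at least $1-nP(F>t/2p)$, none of its terms exceeds $t/2p$. By Chernoff's bound, the terms not exceeding $t/2p$ add up to more than $t/2$ with probability at most $(2eA(0)/t)^p$. This gives the tail bound.

*Countable classes.* Exhaust $\mathcal F$ by finite subclasses, extending each construction to $\mathcal F$ by gluing. The joint laws of the arrays $(f(x_i),G_i(f))_{i,f}$ have fixed marginals, so they are tight in the product topology. Both bounds pass to a limit point, by lower semicontinuity on each finite subclass and monotone convergence. One uniform variable realizes the conditional law of the bridges given the sample. ∎

*Proof of 5.2.* Under a), put $s=2+\delta$. The numbers $c_k=2^{-k/s}F^*(2^{-k-1})$ belong to $\ell^s$. Since $0<1-2/s<2/V$, formula (2) gives, for some $\eta>0$,
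$$(2^{-j/s}\Psi_{2^j})^2\le C\sum_kc_k^22^{-\eta|j-k|}.$$
So $(2^{-j/s}\Psi_{2^j})_j\in\ell^s$. Also $\sum_j2^jP(F>\varepsilon2^{j/s})<\infty$ for every $\varepsilon>0$. Apply 5.1 with $p=s$, and the Borel–Cantelli lemma along $n=2^j$.

Under b), (3) gives $\Delta_n=O((\log n)^{1/2-1/\zeta})$. Argue in the same way with $p(1/\zeta-1/2-\tau)>1$. ∎

## 6. OPTIMALITY

6.1. THEOREM. — *Fix a regular sequence, a law on $[0,\infty)$ with finite nonzero second moment, and $n\ge1$. There are a law $P$ and a finite class $\mathcal F$ satisfying (E), with an envelope of the given law, such that every joint construction of $\nu_n$ and a bridge $G$ has*
$$E\|\nu_n-G\|_{\mathcal F}\ge c\,\Delta_n .$$
*The constant $c>0$ depends only on $K$.*

*Proof. The class.* Put $\ell_r=\lfloor L_r\rfloor$. An observation consists of a uniform variable $U$ and independent uniform points of the cubes $\Omega_r=\{-1,1\}^{\ell_r}$. Let $F=F^*(U)$.

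Take a tree in which each node of level $r-1$ has $2^{\ell_r-\ell_{r-1}}$ children. Label the nodes $u$ of level $r$ by functions $h_u$ on $\Omega_r$: these are $2^{\ell_r-1}$ distinct nonconstant characters and their negatives, with opposite labels given to siblings.

For a small absolute constant $\rho$, put $s_r=\min(1,\rho2^{L_{r-1}}/n)$ and $F_r=F1_{U\le s_r}$. Concavity of $\Phi^2$ gives
$$A_r:=\sqrt n\,\Phi(s_r)\ge\sqrt\rho\,A(L_{r-1}).$$
For a large integer $R$, let $\mathcal F$ consist of the functions
$$f=\tfrac12\sum_{r\le R}2^{-r}F_rh_{u_r},$$
where $(u_r)$ is a path from the root. Two paths through the same node of level $r$ give functions differing by at most $2^{-r}F$. So (E) holds.

Given any coupling, extend $T=\sqrt n\,G$ to the functions $F_rh_u$ by gluing. Apart from opposite labels, the variables $T(F_rh_u)$ are independent, with variances $A_r^2$.

*A random path.* With $z_r$ as in 2.1, define $y_1=0$ and
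$$y_{r+1}=\frac{\lambda_r}{6K}\cdot\frac{z_r^2}{\sum_{s:\lambda_s=\lambda_r}z_s^2}.$$
Then
$$\bar y_r:=y_1+\dots+y_r\le\tfrac13(L_r-L_{r-1}),\qquad\sum_r2^{-r}\sqrt{y_r}\,A(L_{r-1})=\frac{\Psi_n}{2\sqrt{6K}}.\tag{15}$$

Put $k_r=\max(1,\lfloor y_r\rfloor)$ and $t_r=\min(1,\sqrt{y_r})$. Divide each set of siblings of level $r$ into groups of size $2^{k_r}$, closed under taking opposites. Given $T$, move down the tree as follows. Choose a group of children uniformly. With probability $t_r$ take its member that maximizes $T(F_rh_u)$; otherwise take a uniform member.

Let $\mu$ be the law of the path given $T$, and put $H_r=\sum_{u\text{ of level }r}\mu(u)h_u$. The uniform choices cancel, so
$$H_r=t_r\sum_{\text{groups }b}\mu(b)\,h_{\mathrm{best}(b)}.$$
The weights $\mu(b)$ depend only on earlier levels. The usual lower bound for a Gaussian maximum therefore gives
$$E\,T(F_rH_r)\ge c\,t_r\sqrt{k_r}\,A_r.\tag{16}$$

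*Control of the empirical term.* At level $r$, the squared transition probabilities from any node sum to
$$2^{\ell_{r-1}-\ell_r}\big(1+t_r^2(2^{k_r}-1)\big)\le2^{\ell_{r-1}-\ell_r}e^{y_r}.$$
Hence $\sum_b\mu(b)^2\le2^{1-\ell_r}e^{\bar y_r}$. Given the earlier levels and the moduli of the Gaussian variables of level $r$, the functions $h_{\mathrm{best}(b)}$ carry independent fair signs. It follows that
$$E\sum_{\omega\in\Omega_r}H_r(\omega)^4\le12\,t_r^4\,2^{-\ell_r}e^{2\bar y_r}.$$

Let $W_\omega$ be the sum of $F_r(x_i)$ over the observations whose coordinate in $\Omega_r$ is $\omega$. Then $S_n(F_rH_r)=\sum_\omega W_\omega H_r(\omega)$. Moreover
$$E\sum_\omega W_\omega^2\le(1+ns_r2^{-\ell_r})A_r^2\le2A_r^2,\qquad E\#\{\omega:W_\omega\ne0\}\le ns_r .$$
Use Hölder's inequality with exponents $2,4,4$, then (15) and $e^{2/3}<2$. Whatever the coupling,
$$E|S_n(F_rH_r)|\le Ct_rA_r\big(ns_r2^{-\ell_r}e^{2\bar y_r}\big)^{1/4}\le C\rho^{1/4}t_rA_r .$$

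The constants here and in (16) are absolute. Choose $\rho$ so that this bound is at most half of (16). Averaging $(T-S_n)(f)$ over the random path gives
$$E\|T-S_n\|_{\mathcal F}\ge c\sum_{r\le R}2^{-r}\sqrt{y_r}\,A(L_{r-1}).$$
By (15), this is at least $c\Psi_n$ for large $R$. ∎

## APPENDIX

The following two lemmas are versions of known results; see [7, 20] and [14] respectively.

A.1. LEMMA. — *Let $\mathcal L$ be the Ornstein–Uhlenbeck generator in any finite dimension, and $\mathcal R=(1-\mathcal L)^{-1}$. For $h\in L^2$ of the Gaussian measure and $t>0$,*
$$\Pr(\|\nabla^2\mathcal Rh\|_{HS}>t)\le2E|h|/t .$$

*Proof.* Let $\mu$ minimize $E[(h-\mu)\mathcal R(h-\mu)]$ over the weakly compact convex set $\{|\mu|\le t\}$. Put $w=\mathcal R(h-\mu)$, which has two derivatives in $L^2$. Optimality gives $\mu=t\operatorname{sgn}w$ on $\{w\ne0\}$. On $\{w=0\}$ the first and second derivatives of $w$ vanish almost everywhere. So there $\mu=h$ and $\nabla^2\mathcal Rh=\nabla^2\mathcal R\mu$.

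Approximating the sign by increasing functions and integrating by parts gives $E[(h-\mu)\operatorname{sgn}w]\ge0$. Thus $t\Pr(w\ne0)\le E|h|1_{w\ne0}$, and so $E|\mu|\le E|h|$. The Hermite expansion gives $E\|\nabla^2\mathcal R\mu\|_{HS}^2\le E\mu^2\le tE|h|$. Chebyshev's inequality on $\{w=0\}$ concludes. ∎

A.2. LEMMA. — *Let $(Y_t)_{0\le t\le1}$ be $L^p$ random vectors in a finite-dimensional normed space, whose laws given $\omega$ are weakly continuous in $t$. Let $c(\cdot)$ be positive, continuous and integrable on $(0,1)$. Suppose that*
$$\Big|\frac d{dt}E\phi(\omega,Y_t)\Big|\le c(t)\,\big\|\,\|\nabla\phi(\omega,Y_t)\|_*\big\|_{p'}\qquad(0<t<1)$$
*for all bounded measurable $\phi$ that are smooth in the second variable with bounded derivatives. Then $\mathcal W(Y_0,Y_1\mid\omega)\le a:=\int_0^1c$.*

*Proof.* By Kantorovich duality, $\mathcal W^p/p$ is the supremum of $E\phi_1(\omega,Y_1)-E\phi_0(\omega,Y_0)$ over the Hopf–Lax families
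$$\phi_s(\omega,y)=\inf_x\{\phi_0(\omega,x)+\|y-x\|^p/(ps^{p-1})\}.$$
By separability, $\phi_0(\omega,\cdot)$ may be chosen measurably among finitely many bounded Lipschitz functions.

These families satisfy $\partial_s\phi+\|\nabla\phi\|_*^{p'}/p'\le0$ almost everywhere. Mollification preserves this inequality by convexity, so we may take them smooth. With $s(t)=a^{-1}\int_0^tc$, Young's inequality gives
$$\frac d{dt}E\phi_{s(t)}(\omega,Y_t)\le s'(t)\,a^p/p .$$
Integrate over $t$. ∎
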